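# Minimax Optimal Model Averaging for Positive-Unlabeled Transfer Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A target domain with only positive and unlabeled (PU) data is given $M+1$ fitted logistic models. It must predict its true labels as well as their best weighted average does. We show that the PU likelihood and the convex unbiased risk can both fail at this task, and we give a polynomial-time procedure that solves it. Up to logarithmic factors, its excess Kullback–Leibler risk is at most of order $\sqrt{\pi M/N}+M/N$. Here $\pi$ is the class prior, $n_L$ and $n_U$ are the labeled and unlabeled sample sizes, and $N=\min(n_U,n_L/\pi)$. Every model may be misspecified, the covariate distribution is arbitrary, and the size of the scores enters only through its logarithm. The rate improves automatically, down to $M/N$, when few subjects are almost surely positive. Matching lower bounds determine the minimax rate throughout this range, also when some fully labeled observations are available. The same procedure solves ordinary misspecified logistic regression from PU data with logarithmic dependence on the coefficient norm.

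## 1 Introduction

In fraud detection, disease screening and credit scoring, confirmed cases are often recorded while everyone else remains unlabeled. The quantity of interest is the probability that a new subject is truly positive. When the PU sample is small, it is natural to borrow models fitted elsewhere, and privacy rules often allow only their coefficients to be shared.

Liu, Liao and Fang (2025) propose a method for this setting, called TLMA-PU. It averages the transferred coefficients, with weights chosen by cross-validating the PU likelihood. They prove that the weights are asymptotically optimal for the Kullback–Leibler (KL) divergence of the *labeling indicator*. Their conditions include convergence rates for every candidate and bounded or sub-Gaussian covariates. Three questions remain. Can the best average be matched in predicting the *true label*? How much target data does this take? And can it be done efficiently, given that the PU likelihood is not concave?

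Three lines of earlier work bear on these questions. The first maximizes the PU likelihood (Ward et al., 2009; Song and Raskutti, 2020), with guarantees that assume a correct model. The second minimizes a convex unbiased estimate of the supervised risk (du Plessis et al., 2015; Song et al., 2020). Its bounds deteriorate at least linearly with the range of the scores, and the usual remedy for its overfitting gives up convexity (Kiryo et al., 2017). The third studies statistical limits. Coudray et al. (2023) and Mansouri and Ben-David (2025) treat PU misclassification error. Wu et al. (2023) and Sima et al. (2024) find square-root KL rates for correctly specified classes under randomized labels.

With complete labels, the problem is well understood. A Bayesian mixture attains excess risk of order $M\log(nB)/n$, where $B$ bounds the scores (Kakade and Ng, 2005; Foster et al., 2018; see also Di Gennaro et al., 2026). The proof needs a loss that is mixable, and the computation needs one that is convex. For PU data these two properties come apart. The likelihood is mixable but not convex, while the unbiased loss is convex but puts a negative weight on one label.

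We overcome this by reweighting the unbiased loss according to the current distribution over model weights. Our contributions are as follows.

- **An oracle inequality in polynomial time.** The procedure matches the best average in true-label KL divergence, with leading constant one. To our knowledge, it is the first polynomial-time method for PU logistic regression whose distribution-free excess log loss grows only polylogarithmically with the size of the scores.
- **The minimax rate.** Up to logarithms, the optimal excess risk is $M/(n_F+Nh_G)$. Here $n_F$ counts any fully labeled target observations, and $h_G$ is an explicit function of the mass of nearly certain positives. In the worst case the whole PU sample is worth only $\sqrt{MN/\pi}$ complete labels.
- **High dimensions and inexact labeling.** Asymptotic optimality follows with no restriction on the number of covariates. The guarantee also tolerates an overestimated prior and covariate-dependent labeling, at a nearly optimal cost.

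Section 2 describes the procedure and Section 3 gives the upper and lower bounds. Section 4 treats the extensions and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Reweighted Model Averaging Approach

### 2.1 Model Setup

Let $(X,Y)$ follow the target distribution, with $q(x)=\Pr(Y=1\mid X=x)$ and $\pi=\Pr(Y=1)\in(0,1)$. We observe $n_L$ independent draws of $X$ given $Y=1$ and, independently, $n_U$ draws from the marginal law $P_X$. As in Liu et al. (2025), $\pi$ is known. Put

$$N=\min(n_U,\;n_L/\pi).$$

The candidate scores are $f_m(x)=x^\top\hat\beta^{(m)}$ for $m=0,\dots,M$. They may come from fully labeled, semi-supervised or PU domains, and any measurable functions are allowed. We treat them as fixed; Section 4.1 covers a candidate fitted on the target data. Write $f_w=\sum_m w_mf_m$ for $w\in\mathbb W$, where $\mathbb W\subset\mathbb R^{M+1}$ is compact and convex with dimension $d\ge1$. For model averaging, $\mathbb W$ is the unit simplex and $d=M$.

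Let $\sigma(t)=1/(1+e^{-t})$, $\ell_0(t)=\log(1+e^t)$ and $\ell_1(t)=\log(1+e^{-t})$. For a predictor $g$ with values in $[0,1]$, define

$$\mathcal R(g)=E\{-Y\log g(X)-(1-Y)\log(1-g(X))\},\qquad \mathrm{KL}(g)=\mathcal R(g)-\mathcal R(q).$$

The benchmark is the loss of the best average,

$$\xi=\min_{w\in\mathbb W}\mathrm{KL}(\sigma(f_w)).$$

Since $\ell_1(t)=\ell_0(t)-t$, the risk can be written without negative examples (du Plessis et al., 2015):

$$\mathcal R(\sigma(f))=E\,\ell_0(f(X))-\pi E\{f(X)\mid Y=1\}.\tag{1}$$

### 2.2 Reweighted Averaging Procedure

Set $L=\log N$, $\Lambda=160L$, $K=16\Lambda L$, $D=dL$ and $T=\lfloor N/2\rfloor$. Predictions are smoothed by the map $\mathcal S(g)=(Ng+1)/(N+2)$. For $t=1,\dots,T$, carry out three steps.

**Step 1.** Put $\eta_t=(K^2+D^{-1}\sum_{s<t}\hat v_s)^{-1/2}$. Let $\mu_t$ be the distribution on $\mathbb W$ with density proportional to $\exp\{-\eta_t\sum_{s<t}\hat\ell_s(w)\}$.

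**Step 2.** Let $r_t(x)^2=\int f_w(x)^2\,d\mu_t$. Compute $\hat r_t$, $\hat w_t\in\mathbb W$ and $\bar g_t\in[0,1]$ such that, for all $x$,

$$r_t\le\hat r_t\le2r_t,\qquad \Big|f_{\hat w_t}-\int f_w\,d\mu_t\Big|\le\frac{r_t}{N\Lambda},\qquad \Big|\bar g_t-\int\sigma(f_w)\,d\mu_t\Big|\le\frac1N.\tag{2}$$

Define

$$\lambda_t(x)=\min\Big\{1,\frac{\Lambda}{\hat r_t(x)}\Big\},\qquad g_t(x)=\begin{cases}\bar g_t(x),&\lambda_t(x)=1,\\ \sigma(f_{\hat w_t}(x)),&\lambda_t(x)<1.\end{cases}$$

**Step 3.** Take a new unlabeled point $U_t$ and draw $\epsilon_t\sim\mathrm{Bernoulli}(\pi)$. If $\epsilon_t=1$, also take a new labeled point $V_t$. Set

$$\hat\ell_t(w)=\lambda_t(U_t)\,\ell_0(f_w(U_t))-\epsilon_t\,\lambda_t(V_t)\,f_w(V_t).$$

Compute $\hat v_t\in[v_t,v_t+1/N]$, where $v_t$ is the variance of $\hat\ell_t(w)$ under $\mu_t$.

The procedure returns a predictor and a weight vector,

$$\hat q=\frac1T\sum_{t=1}^T\mathcal S(g_t),\qquad \hat w=\hat w_I,$$

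where $I$ is uniform on $\{1,\dots,T\}$. The weight vector gives a second predictor, $\tilde q=\mathcal S(\sigma(f_{\hat w}))$. If the labeled sample runs out, the procedure returns any $\hat w\in\mathbb W$ and sets $\hat q=\tilde q$. Each $\hat\ell_t$ is convex, so $\mu_t$ is log-concave and all the approximations can be obtained by sampling.

**Remark 2.1.** The factor $\lambda_t$ keeps the fluctuations of $\hat\ell_t$ of order $\log N$, however large the scores are. It also biases the loss, and the main point of the proof is that this bias is harmless. Log loss is nonnegative, so reweighting can only lower the loss of the benchmark. Log-concavity ensures that the reweighted loss under $\mu_t$ still covers the actual loss of our prediction, with a surplus (Lemma S2). This surplus pays for the sampling noise, except where $q(x)$ is close to one.

**Remark 2.2.** Several ingredients are borrowed. Exponential weights with smoothing are used by Foster et al. (2018), and the learning rate follows Cesa-Bianchi et al. (2007). Inverse-margin weights appear in work on halfspaces with bounded label noise (Chen et al., 2020; Diakonikolas and Zarifis, 2024), where the Bayes classifier is assumed linear. Paying for a variance term with a gap between two losses follows van der Hoeven (2020).

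## 3 Theoretical Properties

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 3.1 Oracle Inequalities under Model Misspecification

**Condition 1.** For some $B\ge1$, $\sup_{w\in\mathbb W}E|f_w(X)|\le B$.

**Condition 2.** $N\ge3$ and $n_L\ge6\log N$.

For the simplex, Condition 1 says that each score is integrable. The procedure does not use $B$. Condition 2 excludes a trivial case: if $N\ge3$ and $n_L<6L$, then $\pi<6L/N$, and the constant predictor $1/N$ has KL loss at most $(6L^2+2)/N$.

For $0<h\le1$, define

$$A=d\,\log N\,\log^2(NB),\qquad Q(h)=\Pr\{q(X)>1-h\},\qquad \Psi_h=\frac{A}{Nh}+\sqrt{\frac{A\,Q(h)}{N}}.$$

**Theorem 3.1.** *Under Conditions 1 and 2, for every $h\in(0,1]$,*

$$E\,\mathrm{KL}(\hat q)\le\xi+C\Psi_h,\tag{3}$$

$$E\,\mathrm{KL}(\tilde q)\le\xi+C\Psi_h+C\sqrt{\frac{A\,\xi}{Nh}}.\tag{4}$$

*If $\mathbb W$ is the simplex or a Euclidean ball, a randomized implementation satisfies the same bounds and uses a number of operations polynomial in $N$, $M$ and $\log(2+\hat B)$. Here $\hat B$ is the largest value of $|f_w(x)|$ over $w\in\mathbb W$ and sample points $x$.*

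Markov's inequality gives $Q(1/2)\le2\pi$. Hence, for every target distribution,

$$E\,\mathrm{KL}(\hat q)\le\xi+C\Big(\sqrt{\frac{\pi A}{N}}+\frac AN\Big).$$

If $q\le1-h$, the remainder improves to $CA/(Nh)$, without knowledge of $h$. This improvement depends only on the true $q$, and the candidates may be arbitrarily overconfident. Since $\xi$ is at most the loss of each candidate, (3) also bounds negative transfer. Inequality (4) is for users who want a single averaged coefficient vector.

Taking the coordinates of $x\in\mathbb R^p$ as candidates and $\mathbb W$ as a ball of radius $R$ gives ordinary PU logistic regression. In that case $d=p$ and $B=\max(1,R\,E\|X\|)$.

### 3.2 Minimax Optimality

Let $\mathbb W$ be the simplex. To cover semi-supervised targets, we allow $n_F\ge0$ further independent observations of $(X,Y)$.

**Condition 3.** $Q(s)\le\pi G(s)$ for $0<s\le1/4$, where $G:(0,1/4]\to[0,2]$ is nondecreasing.

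The choice $G\equiv2$ imposes no restriction. Condition 3 resembles the margin condition of Mammen and Tsybakov (1999), except that it concerns $q$ near $1$ instead of near $1/2$. Put

$$h_G=\sup\{s\in(0,1/4]:\ \pi Ns^2G(s)\le M\}.$$

Let $\mathfrak R=\inf_{\hat g}\sup\{E\,\mathrm{KL}(\hat g)-\xi\}$. The infimum is over all estimators that use the three target samples and the candidates. The supremum is over all candidates and all distributions with prior $\pi$ that satisfy Conditions 1 and 3.

**Theorem 3.2.** *Suppose $\pi\le1/2$, $N\ge3$, $1\le M\le\pi N$ and $B\ge2+\log N$. Then*

$$\frac{c\,M}{n_F+Nh_G}\ \le\ \mathfrak R\ \le\ \frac{C\,M}{n_F+Nh_G}\,\log N\,\log^2\{(N+n_F)B\}.$$

*The lower bound holds already among problems with $\xi=0$.*

For PU data alone, the theorem gives the following rates. The procedure of Section 2 attains all of them, up to logarithms, without knowing $G$.

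| Restriction on the target | Minimax excess risk, up to logarithms |
|---|---|
| None | $\sqrt{\pi M/N}$ |
| $G(s)=s^\alpha$, $\alpha>0$ | $\pi\{M/(\pi N)\}^{(1+\alpha)/(2+\alpha)}$ |
| $q\le1-h_0$, $h_0\le1/4$ | $\min\{M/(Nh_0),\sqrt{\pi M/N}\}$ |

Thus a PU sample is worth $Nh_G$ complete labels. The loss occurs where negatives are rare. There, their frequency must be recovered as a small difference between two large estimated quantities.

### 3.3 Limitations of Existing Weight Criteria

The smoothing in (4) moves each probability by less than $1/N$. Nevertheless it cannot be omitted.

**Theorem 3.3.** *Let $M=1$, $n_F=0$, $\pi\le1/2$, $\pi N\ge1$ and $B\ge8(2+\log N)$. For every rule $\hat w$ with values in the simplex, there is a problem in which $|f_0|,|f_1|\le B$, one candidate is exactly correct, and*

$$E\,\mathrm{KL}(\sigma(f_{\hat w}))\ge\frac{B}{64}\sqrt{\frac\pi N}.$$

This is a PU counterpart of the lower bounds of Hazan et al. (2014). Smoothing alone does not repair the two standard criteria, as the following examples show.

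**Example 1 (PU likelihood).** Let $X$ equal $1$ or $a>1$ with probabilities $1-\alpha$ and $\alpha$. Let $q(1)=\sigma(1)$, $q(a)=0$ and $n_L/(\pi n_U)\to1$. The candidate slopes are $0$ and $1$. At slope $\beta\in[0,1]$, the negative PU log-likelihood divided by $n_U$ converges uniformly to

$$(1-\alpha)\big[\{1+\sigma(1)\}\log\{1+\sigma(\beta)\}-\sigma(1)\log\sigma(\beta)\big]+\alpha\log\{1+\sigma(a\beta)\}.$$

The square bracket is strictly decreasing on $[0,1]$, and the last term lies in $[0,\alpha\log2]$. So for a small fixed $\alpha$, every minimizer exceeds $1/2$, whatever $a$ is. Its true-label loss is at least $\alpha a/2$, whereas $\xi\le\log2$. Weights that are optimal for the labeling indicator can therefore be arbitrarily poor for $Y$, even with unlimited data.

**Example 2 (unbiased risk).** Let two points $x_1,x_2$ have masses $1/4,3/4$, with $q(x_1)=1$ and $q(x_2)=1/3$, so that $\pi=1/2$. Let $n_L=n_U=n$, $f_0=(n,-\log2)$ and $f_1=(2n,\log2)$. Then $\xi\le e^{-n}$. The derivative in $w_1$ of the empirical version of (1) is at most

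$$n\{\hat P_U(x_1)-\hat P_L(x_1)/2\}+2\log2,$$

where $\hat P_U$ and $\hat P_L$ are the two empirical laws. By the central limit theorem, this is negative with probability tending to $1/2$. The minimizer then selects $f_1$, whose loss is at least $(\log2)/4$. On the same problem, (3) and (4) give $O(n^{-1/2}\log^{3/2}n)$.

## 4 Transfer Learning in High-Dimensional and Inexactly Labeled Settings

### 4.1 High-Dimensional Candidates

To include a model fitted on the target, split both target samples into $J\ge2$ equal folds, with $J$ fixed. For each fold, fit $\hat\beta^{(0)}$ on the other folds by a common rule, and run the procedure on the held-out fold over the simplex. Let $\hat q$ be the average of the $J$ predictors, and take $\hat w$ and $\tilde q$ from the first fold. Let $\bar\xi$ be the expectation of $\xi$ for that fold.

**Condition 4.** For a fixed $c_0$, $\max_kE|X_k|\le N^{c_0}$ and, almost surely, $\max_m\|\hat\beta^{(m)}\|_1\le N^{c_0}$.

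This condition does not involve the dimension $p$. For an $\ell_1$-penalized likelihood fit, comparison with $\beta=0$ bounds $\|\hat\beta\|_1$ by the null loss divided by the penalty level.

**Corollary 4.1.** *Suppose Condition 4 holds and each fold satisfies Condition 2. Define $\Psi_h$ with $A=M\log^3N$. If $\Psi_h/\bar\xi\to0$ for some sequence $h$, then*

$$\limsup\frac{E\,\mathrm{KL}(\hat q)}{\bar\xi}\le1,\qquad\limsup\frac{E\,\mathrm{KL}(\tilde q)}{\bar\xi}\le1.$$

No sparsity, eigenvalue condition or convergence of the candidates is needed. Weight convergence follows in the same way. If the smoothed predictor has loss at least $\Delta$ throughout a set $\mathbb W'$ of weights, then (4) and Markov's inequality give $\Pr(\hat w\in\mathbb W')=O\{(\bar\xi+\Psi_h)/\Delta\}$, for every $p$.

### 4.2 Inexact Prior and Covariate-Dependent Labeling

Suppose the labeled sample has law $P_L$, and the procedure is run with a working prior $\bar\pi\le1$. Now $N=\min(n_U,n_L/\bar\pi)$.

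**Condition 5.** For some $\gamma\in[0,1]$, the function $\bar q=\bar\pi\,dP_L/dP_X$ satisfies $q\le\bar q\le(1+\gamma)q$.

Section 2 is the case $\gamma=0$. Suppose instead that the labeling probability of a positive varies with $x$ by a factor of at most $1+\gamma_1$, and that $1+\gamma_1\le\bar\pi/\pi\le1+\gamma_2$. Then the inequalities hold with $1+\gamma=(1+\gamma_1)(1+\gamma_2)$.

**Theorem 4.2.** *Under Conditions 1, 2 and 5, Theorem 3.1 holds with $\xi$ replaced by*

$$\xi_\gamma=(1+\gamma)\xi+161\,\gamma\pi\log N.$$

A loss of order $\gamma\pi$ is unavoidable. Let $P_L$ be concentrated at a point of $P_X$-mass $\bar\pi$, and let $q=0$ elsewhere. The values $q=1$ and $q=1/(1+\gamma)$ at that point generate identical data. By (S10) below, every estimator has expected loss at least $\gamma\bar\pi/8$ under one of them.

## 5 Conclusion

From transferred coefficients and a PU sample, the true labels can be predicted nearly as well as by the best model average, in polynomial time and under arbitrary misspecification. The cost of missing negatives is determined by the mass of nearly certain positives. In the worst case, a rate of order $1/N$ becomes one of order $1/\sqrt N$.

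Our bounds hold in expectation and are sharp only up to logarithms. We have not optimized the constants or studied numerical performance. It remains open whether the dependence on $\log B$ can be removed at the same rate in polynomial time, and whether sampling can be replaced by a fast deterministic update.

## Supplementary Material

Sections S1–S3 prove Theorem 4.2, which contains Theorem 3.1. For $g\in[0,1]$, write $\mathrm{loss}_1(g)=-\log g$ and $\mathrm{loss}_0(g)=-\log(1-g)$.

### S1 Two Lemmas

Let $Z$ be a real log-concave random variable with $r^2=EZ^2$. By Lovász and Vempala (2007, Lemma 5.17),

$$\Pr(|Z|>ur)\le e^{1-u},\qquad u>0.\tag{S1}$$

This also holds for constant $Z$. Integrating gives $E(Z^2;|Z|>6r)\le50e^{-5}r^2$, so $r^2\le6rE|Z|+50e^{-5}r^2$. Therefore

$$E|Z|\ge r/10,\qquad\text{and}\qquad E\,e^{\lambda|Z|/(2\Lambda)}\le C\ \text{ whenever }0\le\lambda r\le\Lambda.\tag{S2}$$

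**Lemma S1.** *If $Ee^{|H|/(4\Lambda)}\le C$, then $E(H^2e^{|H|/K};|H|>K)\le C/N$.*

*Proof.* Multiply the three bounds

$$H^2\le C\Lambda^2e^{|H|/(16\Lambda)},\qquad e^{|H|/K}\le e^{|H|/(16\Lambda)},\qquad 1\{|H|>K\}\le N^{-2}e^{|H|/(8\Lambda)}.$$

Then take expectations and use $\Lambda^2\le CN$. ∎

Fix a round and a point $x$, and drop both from the notation. Let $Z=f_w(x)$ with $w\sim\mu$. As a linear image of a log-concave vector, $Z$ is log-concave or constant. By (2), $\lambda r\le\Lambda$. Put $H_y=\lambda\ell_y(Z)$ and $m=f_{\hat w_t}(x)$.

**Lemma S2.** *For each $y\in\{0,1\}$ there is a number $\Gamma_y\in[0,1+\Lambda]$ such that*

$$\mathrm{loss}_y(\mathcal S(g))\le EH_y-\Gamma_y+3/N,\qquad \mathrm{loss}_y(\mathcal S(\sigma(m)))\le EH_y+3/N,\tag{S3}$$

$$\mathrm{Var}(H_y)\le\min\{\Lambda^2,\ CL^2\Gamma_y+C/N\}.\tag{S4}$$

*Proof.* Since $\ell_y$ is 1-Lipschitz, $\mathrm{Var}(H_y)\le\lambda^2r^2\le\Lambda^2$. Also $0\le H_y\le1+\lambda|Z|$. Hence $EH_y\le1+\Lambda\le K$, and (S2) and Lemma S1 give $E(H_y^2;H_y>K)\le C/N$. By the definition of $\mathcal S$, if $g,g'\in[0,1]$ and $|g-g'|\le1/N$, then

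$$\mathrm{loss}_y(\mathcal S(g))\le\min\{\mathrm{loss}_y(g'),L\}+2/N.\tag{S5}$$

*Case $\lambda=1$.* Let $a=-\log Ee^{-H_y}=\mathrm{loss}_y(E\sigma(Z))$ and $\Gamma_y=EH_y-a$. Jensen's inequality gives $0\le a\le EH_y$. The first part of (S3) follows from (2) and (S5). Since $r\le\Lambda$, we have $|m-EZ|\le1/N$. By convexity $\ell_y(m)\le EH_y+1/N$, which gives the second part.

Let $\psi(z)=e^{-z}-1+z$. Because $Ee^{-(H_y-a)}=1$, we have $\Gamma_y=E\psi(H_y-a)$. Moreover $\psi(z)\ge z^2/(2+z_+)$. For $z\le0$ this is Taylor's inequality, and for $z>0$ it follows from $e^{-z}\ge(2-z)/(2+z)$. Splitting at $H_y=K$ gives

$$\mathrm{Var}(H_y)\le E(H_y-a)^2\le(2+K)\Gamma_y+E(H_y^2;H_y>K).$$

This proves (S4), since $K=2560L^2$.

*Case $\lambda<1$.* Now $g=\sigma(m)$ and, by (2), $r\ge\lambda r\ge\Lambda/2=80L$. By symmetry it suffices to treat $y=0$. If $m<-L$, then $\ell_0(m)\le e^m\le1/N$. If $m\ge-L$, then $EZ\ge-L-r/(N\Lambda)\ge-r/20$, and (S2) gives

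$$EH_0\ge\lambda EZ_+=\frac\lambda2\,(E|Z|+EZ)\ge\frac{\lambda r}{40}\ge2L.$$

In both situations $\min\{\ell_0(m),L\}\le EH_0/2+1/N$. So (S5) yields (S3) with $\Gamma_0=EH_0/2$. Finally,

$$\mathrm{Var}(H_0)\le EH_0^2\le K\,EH_0+C/N=2K\Gamma_0+C/N.\qquad∎$$

### S2 Proof of the Oracle Inequalities

Assume for now that the labeled sample is unlimited and that the tolerances in Steps 2 and 3 are always met. Section S3 removes both assumptions. We may then draw $V_t\sim P_L$ in every round. Let $\mathcal F_t$ be generated by everything computed before Step 3 of round $t$, so that $(U_t,V_t,\epsilon_t)$ is independent of $\mathcal F_t$. Write $\mu(\varphi)=\int\varphi\,d\mu$. Conditions 1 and 5 make all the expectations below finite.

**A pathwise bound.** Let $\mu_0$ be uniform on $\mathbb W$, and put

$$F_t=\sum_{s\le t}\hat\ell_s,\qquad\Phi_t(\eta)=-\eta^{-1}\log\mu_0(e^{-\eta F_t}).$$

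By Jensen's inequality, $\Phi_t$ is nonincreasing in $\eta$. Since $\eta_t$ is nonincreasing and $\Phi_0=0$,

$$\sum_{t=1}^T-\frac1{\eta_t}\log\mu_t(e^{-\eta_t\hat\ell_t})=\sum_{t=1}^T\{\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\}\le\Phi_T(\eta_T).$$

Let $w^*$ attain $\xi$, let $\delta=1/(NB)$, and let $\rho$ be uniform on $(1-\delta)w^*+\delta\mathbb W$. This subset of $\mathbb W$ has $\mu_0$-measure $\delta^d$. Since the losses are 1-Lipschitz, $\mathrm{KL}(\sigma(f_w))\le\xi+2/N$ on it. Put $\kappa=\log(NB)/L\ge1$. Restricting the integral to this subset and applying Jensen's inequality gives

$$\Phi_T(\eta_T)\le\rho(F_T)+\kappa D/\eta_T.$$

Next let $\Delta_t=\hat\ell_t-\mu_t(\hat\ell_t)$. Then

$$|\Delta_t|\le2+2\Lambda+\lambda_t(U_t)|f_w(U_t)|+\lambda_t(V_t)|f_w(V_t)|.$$

By (S2) and the Cauchy–Schwarz inequality, Lemma S1 applies to $\Delta_t$ under $\mu_t$. Using $\eta_t\le1/K$ and $\psi(z)\le z^2e^{|z|}/2$, we get

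$$\frac1{\eta_t}\log\mu_t(e^{-\eta_t\Delta_t})\le\frac{\eta_t}2\,\mu_t(\Delta_t^2e^{|\Delta_t|/K})\le\eta_t(2v_t+C/N).$$

Let $\mathcal V=\sum_t\hat v_t$. Since $\hat v_t\le4\Lambda^2+1\le DK^2$, we have $\eta_t^2\sum_{s\le t}\hat v_s\le D$, and therefore $\sum_t\eta_t\hat v_t\le2\sqrt{D\mathcal V}$. Also $1/\eta_T\le K+\sqrt{\mathcal V/D}$. Combining these bounds,

$$\sum_{t=1}^T\mu_t(\hat\ell_t)\le\rho(F_T)+\kappa DK+5\kappa\sqrt{D\mathcal V}+C.\tag{S6}$$

**The mean losses.** Let $(X,Y)$ be a new observation, and let $E'$ integrate over it alone. For fixed $w$,

$$E\{\hat\ell_t(w)\mid\mathcal F_t\}=E'\{\lambda_t\ell_Y(f_w)\}-E'\{\lambda_t(\bar q-q)f_w\}.\tag{S7}$$

We have $0\le\lambda_t\le1$, $0\le\bar q-q\le\gamma q$ and $-f_w\le\ell_1(f_w)$. So (S7) is at most $(1+\gamma)\mathcal R(\sigma(f_w))$, and

$$E\rho(F_T)/T\le(1+\gamma)\{\mathcal R(q)+\xi+2/N\}.$$

For the left side of (S6), define

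$$\mathcal E=\frac1T\sum_tE\Big\{\lambda_t(X)\int\ell_Y(f_w(X))\,d\mu_t\Big\}-\mathcal R(q),\qquad\bar\Gamma=\frac1T\sum_tE\,\Gamma_{t,Y}(X).$$

Since $\lambda_t|\mu_t(f_w)|\le\Lambda$, integrating (S7) against $\mu_t$ gives

$$\frac1T\sum_tE\mu_t(\hat\ell_t)\ge\mathcal E+\mathcal R(q)-\gamma\pi\Lambda.$$

**The variance.** Let $\tau_y^2(x)$ denote the variance in (S4) at round $t$. Because $z=\ell_0(z)-\ell_1(z)$,

$$v_t\le2\tau_0^2(U_t)+4\epsilon_t\{\tau_0^2(V_t)+\tau_1^2(V_t)\}.$$

As $\bar q\le2q$, it follows that $E(v_t\mid\mathcal F_t)\le10E'(\tau_0^2+q\tau_1^2)$. For $\tau_0^2$, use the first bound in (S4) where $q>1-h$ and the second elsewhere. For $\tau_1^2$, always use the second. This gives

$$\tau_0^2+q\tau_1^2\le\Lambda^2\,1\{q>1-h\}+\frac{CL^2}{h}\{(1-q)\Gamma_{t,0}+q\Gamma_{t,1}\}+\frac CN.$$

Hence $E\mathcal V\le C+CTL^2\{\bar\Gamma/h+Q(h)\}$.

**Conclusion.** Take expectations in (S6), using $E\sqrt{\mathcal V}\le\sqrt{E\mathcal V}$, and divide by $T\ge N/4$. Note that $\kappa^2DL^2=A$. Comparison with the constant predictor $1/N$ gives $\mathcal R(q)\le\pi L+2/N$. We obtain

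$$\mathcal E\le\xi_\gamma+C\Psi_h+C\sqrt{\frac{A\bar\Gamma}{Nh}}.\tag{S8}$$

The last term is at most $\bar\Gamma/2+CA/(Nh)$. By the convexity of $\mathcal R$ and the first part of (S3),

$$0\le E\,\mathrm{KL}(\hat q)\le\mathcal E-\bar\Gamma+3/N\le\xi_\gamma+C\Psi_h-\bar\Gamma/2.$$

This proves (3) with $\xi_\gamma$ in place of $\xi$. It also shows that $\bar\Gamma\le2\xi_\gamma+C\Psi_h$. The second part of (S3) gives $E\,\mathrm{KL}(\tilde q)\le\mathcal E+3/N$. Substituting the bound on $\bar\Gamma$ into (S8) proves (4) with $\xi_\gamma$ in place of $\xi$. ∎

### S3 Implementation and Proof of Corollary 4.1

We use the rounding and sampling algorithms of Lovász and Vempala (2006, 2007) in the following form. Let $F$ be a convex function on a $d$-dimensional simplex or ball, given by an evaluation oracle, with $\max F-\min F\le\Omega$. Then one can sample within total variation $\varepsilon$ of the density proportional to $e^{-F}$ in time polynomial in $d$, $1/\varepsilon$ and $\log(2+\Omega)$. The dependence on $\Omega$ is logarithmic because rounding depends logarithmically on the ratio of outer to inner radius, and $\{F\le\min F+1\}$ contains a copy of the domain scaled by $1/(1+\Omega)$. For $\mu_t$ we have $\Omega\le4N\hat B$.

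Take $k$ independent draws from $\mu_t$, and let $\Sigma=\int ww^\top d\mu_t$. On the span of $\mathbb W$, the coordinates of $\Sigma^{-1/2}w$ have unit second moments and, by (S1), bounded fourth moments. Their empirical mean and second-moment matrix therefore have mean squared error at most $Cd^2/k$.

Let $\hat w_t$ be the sample mean, and let $\hat r_t(x)^2$ be twice the sample average of $f_w(x)^2$. The first two requirements in (2) hold for all $x$ once these errors are at most $1/(N\Lambda)$ in norm.

Let $\bar g_t$ be the sample average of $\sigma(f_w)$. Since $\sigma(z)=\int_0^11\{z>\sigma^{-1}(u)\}\,du$, its error, uniformly in $x$, is at most the empirical discrepancy over halfspaces. That discrepancy has expectation at most $C\sqrt{d/k}$ by the Vapnik–Chervonenkis bound.

Finally, $\mu_t(\hat\ell_t^4)\le C\Lambda^4$, so the sample variance of $\hat\ell_t$ over $k$ fresh draws has mean squared error at most $C\Lambda^4/k$. Add $1/(2N)$ to it to obtain $\hat v_t$.

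By Markov's inequality, values of $k$ and $1/\varepsilon$ polynomial in $N$ and $d$ make all the tolerances hold with probability at least $1-N^{-2}$ in each round. The number of labeled points requested is binomial with mean at most $n_L/2$. By Chernoff's bound, it exceeds $n_L$ with probability at most $e^{-n_L/6}\le1/N$.

Couple the implementation with an ideal run that has unlimited labeled points and replaces each inaccurate approximation by its exact value. Section S2 applies to the ideal run, and the two runs differ with probability at most $2/N$. Every smoothed predictor has KL loss at most $\log(N+2)$. The extra risk is thus at most $CL/N\le C\Psi_h$. This completes the proofs of Theorems 3.1 and 4.2. ∎

For Corollary 4.1, condition on the sources and the training folds, and apply Theorem 3.1 with effective size $N/J$ and $B=\max(1,N^{2c_0})$. By convexity of $\mathcal R$ and the bound $E\sqrt\xi\le\sqrt{\bar\xi}$, both risks are at most $\bar\xi+O(\Psi_h+\sqrt{\bar\xi\,\Psi_h})$. ∎

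### S4 Proofs of Theorems 3.2 and 3.3

**Upper bound in Theorem 3.2.** For $s<h_G$, monotonicity gives $Q(s)\le\pi G(s)\le M/(Ns^2)$, and so $\Psi_s\le2A/(Ns)$. Letting $s\uparrow h_G$ in (3) yields $\mathfrak R\le CA/(Nh_G)$. If Condition 2 fails, the constant predictor $1/N$ satisfies the same bound. This settles the case $n_F\le Nh_G$.

If $n_F>Nh_G$, use the fully labeled sample alone, and average the $n_F$ successive Bayesian predictors under the prior $\mu_0$ (Kakade and Ng, 2005; Foster et al., 2018). Their cumulative log loss is $-\log\mu_0(e^{-F})$, where $F(w)=\sum_i\ell_{Y_i}(f_w(X_i))$. With $\rho$ as in Section S2 and $\delta=1/(n_FB)$, this is at most $\rho(F)+M\log(n_FB)$. Taking expectations and using convexity bounds the excess risk by $\{M\log(n_FB)+2\}/n_F$.

**A family of distributions.** Fix $0<u<u'\le1/2$ and $\nu>0$ with $4M\nu\le\pi$. An atom of type $s\in\{u,u'\}$ is a point with the following masses for $Y=1$ and $Y=0$:

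$$\Big(\nu,\ \frac{\nu s}{1-s}\Big)\ \text{ if }N=n_U,\qquad\big(\nu(1-s),\ \nu s\big)\ \text{ otherwise}.$$

In both cases $q=1-s$ at the atom, and its total mass lies in $[\nu,2\nu]$.

Take $M$ pairs of points. For $\omega\in\{0,1\}^M$, the bit $\omega_j$ decides which point of pair $j$ has type $u$; the other has type $u'$. One further point $x_0$ carries the remaining positive and negative mass, so that the prior equals $\pi$. These two masses do not depend on $\omega$, and they lie in $[\pi/2,\pi]$ and $[1/4,1]$. Write $\theta_\omega=\sigma^{-1}(q_\omega)$. Then $q_\omega(x_0)\le2/3$ and $|\theta_\omega(x_0)|\le\log(2/\pi)\le\log(2N)$.

Let $\omega$ and $\omega'$ differ in one bit, and write $\mathsf H^2=\sum(\sqrt p-\sqrt{p'})^2$ for squared Hellinger distance.

- If $N=n_U$, the labeled law is unchanged. The unlabeled law exchanges two masses that are at least $\nu$ and differ by at most $2\nu u'$. Each unlabeled observation contributes at most $2\nu u'^2$.
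- Otherwise $n_L=\pi N$, and the unlabeled law is unchanged. The labeled law exchanges two masses that are at least $\nu/(2\pi)$ and differ by at most $\nu u'/\pi$. Each labeled observation contributes at most $\nu u'^2/\pi$.
- A fully labeled observation contributes at most the $\ell_1$ distance between the joint laws, which is at most $4\nu u'$.

Since $\mathsf H^2$ is subadditive over products, the two laws of the whole data satisfy

$$\mathrm{TV}^2\le\mathsf H^2\le2N\nu u'^2+4n_F\nu u'.\tag{S9}$$

We also use the Hellinger lower bound for the Bernoulli divergence,

$$\mathrm{kl}(q,g)\ge(\sqrt{1-q}-\sqrt{1-g})^2.\tag{S10}$$

**Lower bound in Theorem 3.2.** Take $h=h_G$, $u=h$, $u'=2h$ and $\nu=1/\{64h(Nh+n_F)\}$. Since $G\le2$, we have $h\ge\min\{1/4,\sqrt{M/(2\pi N)}\}$. Together with $M\le\pi N$, this gives

$$4M\nu\le\frac{M}{16Nh^2}\le\pi.$$

To check Condition 3, note that $Q(s)=0$ for $s\le h$. For $h<s\le1/4$, we have $\pi G(s)\ge\pi G(s')>M/(Ns'^2)$ for every $s'\in(h,s]$. Hence $\pi G(s)\ge M/(Nh^2)\ge4M\nu\ge Q(s)$.

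Define $f_0=\theta_{\mathbf 0}$ and $f_j=\theta_{\mathbf 0}+M(\theta_{e_j}-\theta_{\mathbf 0})$, where $e_j$ is the $j$th unit vector. These are linear scores if the points are coded as standard basis vectors. The weights $w_j=\omega_j/M$ and $w_0=1-\sum_{j\ge1}w_j$ give $f_w=\theta_\omega$, so $\xi=0$ for every $\omega$.

To check Condition 1, note that $1/h\le\max(4,\sqrt N)\le2N$, so $|f_0|\le\log(2N)$. The two types differ in logit by at most $\log3$. Therefore

$$E|f_j|\le\log(2N)+4M\nu\log3\le2+\log N\le B.$$

By (S9), neighboring problems have $\mathrm{TV}\le1/2$. By (S10), for every $g$,

$$\mathrm{kl}(1-h,g)+\mathrm{kl}(1-2h,g)\ge\tfrac12(\sqrt2-1)^2h\ge h/12.$$

So for two problems that differ in bit $j$, the expected losses at the first point of pair $j$ sum to at least $(1-\mathrm{TV})\nu h/12\ge\nu h/24$. Averaging over $\omega$ and summing over $j$ gives

$$\max_\omega E_\omega\mathrm{KL}(\hat g)\ge\frac{M\nu h}{48}=\frac{M}{3072\,(n_F+Nh_G)}.\qquad∎$$

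**Proof of Theorem 3.3.** Take $M=1$, $\nu=\pi/4$, $u=\sigma(-B)$, $u'=(4\pi N)^{-1/2}$, and $f_\omega=\theta_\omega$ for $\omega\in\{0,1\}$. Then $|f_\omega|\le B$, and (S9) gives $\mathrm{TV}\le1/2$. Hence $E_0\hat w_1+E_1\hat w_0\ge1/2$, so $E_\omega\hat w_{1-\omega}\ge1/4$ for some $\omega$.

Under this $\omega$, the averaged score at the atom of type $u'$ is at least $B\hat w_{1-\omega}$. For every $t$, we have $\mathrm{kl}(1-u',\sigma(t))\ge u'\{t-\log(e/u')\}$. Also $\log(e/u')\le2+\log N\le B/8$. Thus

$$E_\omega\mathrm{KL}(\sigma(f_{\hat w}))\ge\nu u'\Big(\frac B4-\frac B8\Big)=\frac B{64}\sqrt{\frac\pi N}.\qquad∎$$

## References

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*.

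Coudray, O., Keribin, C., Massart, P. and Pamphile, P. (2023). Risk bounds for positive-unlabeled learning under the selected at random assumption. *JMLR* 24.

Diakonikolas, I. and Zarifis, N. (2024). A near-optimal algorithm for learning margin halfspaces with Massart noise. *NeurIPS*.

Di Gennaro, F., Chakraborty, S. and Zhivotovskiy, N. (2026). Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920.

du Plessis, M., Niu, G. and Sugiyama, M. (2015). Convex formulation for learning from positive and unlabeled data. *ICML*.

Foster, D., Kale, S., Luo, H., Mohri, M. and Sridharan, K. (2018). Logistic regression: the importance of being improper. *COLT*.

Hazan, E., Koren, T. and Levy, K. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.

Kakade, S. and Ng, A. (2005). Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems* 17.

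Kiryo, R., Niu, G., du Plessis, M. and Sugiyama, M. (2017). Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*.

Liu, J., Liao, J. and Fang, K. (2025). Heterogeneous multisource transfer learning via model averaging for positive-unlabeled data. arXiv:2511.10919.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.

Mammen, E. and Tsybakov, A. (1999). Smooth discrimination analysis. *Annals of Statistics* 27.

Mansouri, F. and Ben-David, S. (2025). Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354.

Sima, J., Wu, C., Milenkovic, O. and Szpankowski, W. (2024). Online distribution learning with local private constraints. arXiv:2402.00315.

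Song, H., Dai, R., Raskutti, G. and Barber, R. F. (2020). Convex and non-convex approaches for statistical inference with class-conditional noisy labels. *JMLR* 21.

Song, H. and Raskutti, G. (2020). PUlasso: high-dimensional variable selection with presence-only data. *JASA* 115.

van der Hoeven, D. (2020). Exploiting the surrogate gap in online multiclass classification. *NeurIPS*.

Ward, G., Hastie, T., Barry, S., Elith, J. and Leathwick, J. (2009). Presence-only data and the EM algorithm. *Biometrics* 65.

Wu, C., Wang, Y., Grama, A. and Szpankowski, W. (2023). Learning functional distributions with private labels. *ICML*.
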